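# From Noisy Labels to Noise-free Conformal Predictions and Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal intervals can be turned into confidence regions for a regression parameter that are valid in finite samples as soon as the noise has conditional median zero. These regions do not shrink, because conformal intervals are as wide as the noise. We determine when the noise can be removed, for linear models with $d$ features and $n$ labels. If $1\ll d\ll n$, it can be removed entirely. Around any black-box predictor we build a finite-sample valid interval for the noise-free output which, on regular distributions, is asymptotically as short as the conformal interval calibrated on noise-free labels. We also build a finite-sample valid region whose radius is $1+o(1)$ times the true error of a given estimator, down to the optimal floor $d^{1/4}/\sqrt n+d/n$. Consequently, a region valid for all median-zero noises can match the classical least-squares ellipsoid on Gaussian data if and only if $d\to\infty$ and $d/n\to0$. If $n\ll d$, none of the noise can be removed, and conformal voting is optimal down to the constant.

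## 1 Introduction

Classical confidence regions are small but rely on a model for the noise. Distribution-free regions need no such model, and one expects them to be larger. In fixed dimension, for example, inference from the signs of the residuals has efficiency $2/\pi$ on Gaussian data.

Guille-Escuret and Ndiaye [1] proposed a construction, CCR, that works with any predictor. They showed that conformal intervals also cover the noise-free output, and they let the intervals at unlabelled inputs vote on the parameter. Among the limitations they identify, their regions do not shrink on well-behaved data and become inefficient in high dimension. This raises the question we address:

> *Can the error of a given predictor be certified from noisy labels, in finite samples and under a median condition alone, as tightly as if the labels had no noise?*

The answer depends on the dimension, and a growing dimension turns out to help.

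**Background.** The data are i.i.d. from
$$Y=\theta_\star^\top X+\xi,\qquad X\in\mathbb R^d .$$
We observe three independent samples: a training set $\mathcal D_0$, labelled calibration points $(X_i,Y_i)_{i\le n}$ with $n\ge2$, and unlabelled inputs $(X'_j)_{j\le N}$. Coverage will rest only on the noise condition of [1].

**Assumption 1.1.** For a known $b\in(0,\frac12]$, almost surely $\mathbb P(\xi\ge0\mid X)\ge b$ and $\mathbb P(\xi\le0\mid X)\ge b$.

Unless stated otherwise $b=\frac12$, that is, zero is a conditional median. A region $\Theta$ is *valid at level $1-\beta$* if $\mathbb P(\theta_\star\in\Theta)\ge1-\beta$ for every $\theta_\star$ and every law of $(X,\xi)$ satisfying Assumption 1.1. No moments or densities are required.

We write $\|v\|_M^2=v^\top Mv$ and
$$\delta_{n,d}=\frac{d^{1/4}}{\sqrt n}+\frac dn .$$
The *Gaussian model* is $X\sim\mathcal N(0,I_d)$ with independent noise $\xi\sim\mathcal N(0,\sigma^2)$.

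**Contributions.**

1. For an arbitrary predictor, we give a valid interval for the noise-free output that matches conformal prediction with noise-free labels when $1\ll d\ll n$. The noise law is unknown and may be heteroskedastic (Theorem 2.2).
2. We give a weighted vote whose region is valid and whose radius tracks the true error of any estimator, with leading constant one (Proposition 3.1 and Theorem 3.2).
3. We prove that its additive term $\delta_{n,d}$ is optimal. The part $d/n$ has no counterpart in Gaussian theory (Theorem 3.3).
4. We characterize the dimensions in which distribution-free validity costs nothing relative to least squares (Theorem 5.1).
5. We show that CCR is asymptotically optimal when labels are few compared with $d$ (Theorem 5.2).

All proofs are in Appendix B.

## 2 Optimal Sets for Noise-free Outputs

Let $\hat f$ be any real-valued predictor fitted on $\mathcal D_0$. For a candidate $\theta$ put $e_j(\theta)=\hat f(X_j')-\theta^\top X_j'$. Let $q_\alpha(\theta)$ be the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of the $|e_j(\theta)|$, or $+\infty$ if this rank exceeds $N$.

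The *oracle interval* $\hat f(x)\pm q_\alpha(\theta_\star)$ is split conformal prediction with $N$ noise-free labels. We want an interval that contains it with high probability for every law, and barely exceeds it for regular laws. The next assumption is used only to bound sizes.

**Assumption 2.1.** There are $K\ge1$ and $\sigma>0$ such that:

- $\Sigma=\mathbb EXX^\top$ is invertible, and $\|u^\top X\|_{L^4}\le K\|u\|_\Sigma$ for all $u$;
- $\xi$ has a conditional density $p$ with $p(y|x)\le K/\sigma$, $\ p(0|x)\ge1/(K\sigma)$ and $|p(y|x)-p(0|x)|\le K|y|/\sigma^2$.

This allows skewed, heteroskedastic and Cauchy noise. We set $J=2\,\mathbb E[p(0|X)XX^\top]$.

**Construction.** Let $A$ be any $d\times d$ matrix computed from $\mathcal D_0$, ideally close to $J^{-1}$. Call $s\in\{\pm1\}^n$ *compatible* with $\theta$ if $s_i(Y_i-\theta^\top X_i)\ge0$ for all $i$, and define
$$T(\theta,s)=\theta+\frac An\sum_{i=1}^n s_iX_i .$$
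Two facts drive the construction. At $\theta_\star$ the signs can be taken to be fair coin flips, so $T-\theta_\star$ has a known law whatever the noise is. On regular data, $T$ hardly depends on $\theta$. We can therefore deconvolve the known law from the residuals $\hat f(X_j')-T^\top X_j'$ and recover the distribution of the noise-free residuals.

Let $a$ be the $N\times n$ matrix with entries $a_{ji}=X_j'^\top AX_i/n$. For a tuning constant $L\ge1$ define
$$\tau_j^2=\sum_ia_{ji}^2,\qquad \tau^2=\frac1N\sum_j\tau_j^2,\qquad h=\frac\tau L,\qquad I=\Big\{j:\ \tau_j\le L\tau,\ \max_i|a_{ji}|\le h\Big\}.$$
With $c_j(\omega)=\prod_i\cos(\omega a_{ji})$, set
$$D(\omega;\theta,s)=\frac1N\sum_{j\in I}e^{\mathrm i\omega e_j(\theta)}\left(\frac{e^{-\mathrm i\omega (as)_j}}{c_j(\omega)}-1\right),\qquad S(\theta,s)=\int_0^{1/h}\frac{|D(\omega;\theta,s)|}{\omega}\,d\omega,$$
$$\kappa=e^{L^4}L(1+L)\,\frac{\|a\|_{\rm op}}{\|a\|_F}.$$
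Given any region $\Theta^0$ that is valid at level $1-\beta/2$, let
$$\Theta^1=\{\theta\in\Theta^0:\ S(\theta,s)\le2\kappa/\beta\text{ for some compatible }s\},$$
$$\hat q=\sup_{\theta\in\Theta^1}q_\alpha(\theta),\qquad \Gamma(x)=\hat f(x)\pm\hat q .$$
We take $\Theta^1=\Theta^0$ if $a=0$, and $\hat q=0$ if $\Theta^1$ is empty.

**Theorem 2.2.** *Let Assumption 1.1 hold with $b=\frac12$.*

*(i) For all $n,N,d$, we have $\mathbb P(\hat q\ge q_\alpha(\theta_\star))\ge1-\beta$. For a new input $X$,*
$$\mathbb P\big(\theta_\star^\top X\in\Gamma(X)\big)\ge1-\alpha-\beta .$$

*(ii) Let $d\to\infty$, $d/n\to0$ and $N\ge d$. Suppose that Assumption 2.1 holds with $K$ fixed, and that $\|u^\top X\|_{\psi_2}\le K\|u\|_\Sigma$ for all $u$. Suppose also that*
$$\sup_{\theta\in\Theta^0}\|\theta-\theta_\star\|_\Sigma=O_P\big(\sigma\sqrt{d/n}\big),\qquad \|\Sigma^{1/2}(AJ-I_d)\Sigma^{-1/2}\|_{\rm op}=o_P(1).\tag{1}$$
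*Fix $\varepsilon\in(0,\alpha)$ and take $L=16/\varepsilon^2$. Then for every sequence of predictors $\hat f$, with probability tending to one,*
$$\hat q\le q_{\alpha-\varepsilon}(\theta_\star)+C_K\,\varepsilon\,\sigma\sqrt{d/n}.$$

Condition (1) can be met with $2n$ further labels (Lemma B.2), so it does not restrict the law. Since $\sigma\sqrt{d/n}$ is the parametric estimation error, the excess length is negligible for every predictor whose error is at least of that order. Theorem 3.3 will show that neither $d\to\infty$ nor $d/n\to0$ can be dropped.

## 3 Optimal Sets for the Model Parameter

Let $\hat\theta$ be any estimator and $M$ any positive definite matrix, both computed from $\mathcal D_0$. For instance, $\hat\theta$ may be the linear fit of a black-box predictor on unlabelled inputs. Write
$$\rho=\|\hat\theta-\theta_\star\|_M,\qquad \operatorname{rad}(\Theta)=\sup_{\theta\in\Theta}\|\theta-\hat\theta\|_M .$$
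A region containing $\theta_\star$ has radius at least $\rho$, so $\rho$ is the oracle benchmark.

### 3.1 Weighted Voting

A labelled point votes against $\hat\theta+v$ when its label falls between the predictions of $\hat\theta$ and $\hat\theta+v$. With $R_i=Y_i-\hat\theta^\top X_i$ and $\eta=\frac12-b$, define
$$w_i(v)=\mathbf 1\{R_i\text{ is strictly between }0\text{ and }v^\top X_i\},\qquad \ell_i=\mathbf 1\{X_i^\top M^{-1}X_i\le\sqrt{dn}\},$$
$$V(v)=\frac2n\sum_{i=1}^n\ell_i\,|v^\top X_i|\,\big(w_i(v)-\eta\big).$$
The vote against the true parameter is limited by the correlation between the inputs and the signs of the residuals. The norm of this correlation can be estimated much more accurately than the vector itself. With $Z_i=\ell_iM^{-1/2}X_i$ and $\operatorname{sign}(0)=0$, put
$$U=\frac{\sum_{i\ne j}\operatorname{sign}(R_i)\operatorname{sign}(R_j)Z_i^\top Z_j}{n(n-1)},\qquad \hat F=\Big\|\frac1n\sum_iZ_iZ_i^\top\Big\|_F+\sqrt{\frac{3d}\beta},$$
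$$\hat k=\sqrt{U_+}+5\sqrt{\frac{3\hat F}{\beta n}},\qquad \hat\Theta=\big\{\hat\theta+v:\ V(v)\le\hat k\,\|v\|_M\big\}.$$

**Proposition 3.1.** *For every $b\in(0,\frac12]$, the region $\hat\Theta$ is valid at level $1-\beta$, conditionally on $\mathcal D_0$.*

**Theorem 3.2.** *Fix $\varepsilon,\gamma\in(0,1)$. There are $c,C>0$, depending only on $(\varepsilon,\gamma,\beta,K)$, with the following property. Suppose that Assumptions 1.1 and 2.1 hold, that $\Sigma/K\preceq M\preceq K\Sigma$, and that $\rho/\sigma+\delta_{n,d}+\eta\le c$. Then, given $\mathcal D_0$, with probability at least $1-\gamma$,*
$$\operatorname{rad}(\hat\Theta)\le(\mathrm{cond}+\varepsilon)\,\rho+C\sigma\,(\delta_{n,d}+\eta),$$
*where $\mathrm{cond}$ is the condition number of $M^{-1/2}JM^{-1/2}$.*

The leading constant is one when $M$ is proportional to $J$. If the noise is independent of $X$, this means $M\propto\Sigma$. Otherwise one can take a multiple of the estimate of $J$ in Lemma B.2.

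The term $\sigma\eta$ is needed in general. With Gaussian noise, shifting an intercept by $\sigma\Phi^{-1}(\frac12+\eta)$ gives a second admissible parameter for the same law.

### 3.2 Lower Bounds

In this subsection $n$ counts all labels, $M=I_d$, and $\hat\theta$ is a fixed guess. A procedure may use $\hat\theta$, $\sigma$, the law of $X$ and unlimited unlabelled data.

**Theorem 3.3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that the following holds for all $n$ and $d$ in the Gaussian model, with $r=c\min\{1,\delta_{n,d}\}$.*

*(i) Every region valid at level $1-\beta$ satisfies*
$$\mathbb P\Big(\operatorname{rad}(\Theta)\ge\sqrt{\rho^2+\sigma^2r^2}\Big)\ge\frac{1-\beta}2-\gamma,\qquad \mathbb P\big(\operatorname{diam}\Theta\ge\sigma r\big)\ge1-2\beta-\gamma .$$

*(ii) Suppose an interval covers $\theta_\star^\top X$ with probability at least $1-\alpha$ for all median-zero noises. Then its length is at least $\gamma\sigma r$ with probability at least $1-2\alpha-2\gamma$.*

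Thus, for $\rho\ll\sigma$ and $d\ll n$, the error of $\hat\theta$ can be certified up to a factor $1+o(1)$ exactly when $\rho\gg\sigma\delta_{n,d}$.

Moreover, $\delta_{n,d}/\sqrt{d/n}=d^{-1/4}+\sqrt{d/n}$, and a perfect predictor has an oracle interval of length zero. So for $d\le n$ and $\alpha+\beta<\frac12$, no valid method can achieve the conclusion of Theorem 2.2(ii) for all $\varepsilon$ unless $d\to\infty$ and $d/n\to0$.

The term $d/n$ comes from a noise whose conditional law has a small gap with input-dependent width. The gaps are arranged so that the labels remain exactly Gaussian marginally and every function of the label is uncorrelated with $X$.

## 4 Related Work

**Conformal prediction.** Without a model for the regression function, intervals for a conditional median cannot shrink [3]. Lee and Barber [4] obtain the rate $m^{1/4}/\sqrt n$, up to constants, for the conditional mean of a bounded response when $X$ is essentially supported on $m$ points. Conformal prediction with noisy labels is conservative under suitable conditions [5]. It can be corrected when the noise mechanism is known or can be estimated [6], including by deconvolving a specified noise kernel [7]. Our method knows nothing about the noise law and deconvolves the law of a sign statistic instead. Dividing by a characteristic function on a bounded frequency band is the classical device of [8].

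**Confidence regions.** Finite-sample regions under a median condition are usually obtained by inverting sign tests [9, 10]. Sign-Perturbed Sums [11] requires symmetric noise. Voting on intervals built from an arbitrary predictor is due to [1, 2], which do not give rates for the radius.

Estimating the error of a preliminary estimator by a $U$-statistic, and the resulting rate $d^{1/4}/\sqrt n$, come from the theory of adaptive confidence balls [12–15]. That theory relies on Gaussian noise or known moment bounds. Under Assumption 1.1 a small sign correlation does not by itself imply a small error. The vote supplies that implication, at the cost $d/n$.

Our lower bound uses a hidden direction with a matched first moment, as Diakonikolas, Gao, Kane and Luo [16] do for Gaussian means under contamination. Their argument bounds the one-sample $\chi^2$ divergence. Our likelihood ratio is singular near the gap, so we control its correlation kernel instead. The coupling we use has the form of the random truncation model [17]. Lemma B.1 is a Bahadur-type expansion in the spirit of [18], and the estimate of $J$ is Powell's [19].

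## 5 Applications

### 5.1 Comparison with Least Squares

Consider $n\to\infty$ labels in total, $d=d_n\le n$, and a fixed $\beta<\frac12$. Let $\hat\Sigma$ be the sample second moment matrix. Let $nr_n^2$ be the $(1-\beta)$-quantile of $\chi^2_d$. In the Gaussian model with $\sigma=1$, the classical region is $\{\|\theta-\hat\theta_{\rm LS}\|_{\hat\Sigma}\le r_n\}$.

Say that regions $\Theta_n$ *match least squares* if there are estimators $c_n$ such that, in this model and for every $\varepsilon>0$,
$$\inf_{\theta_\star}\ \mathbb P\Big(\Theta_n\subset\{\theta:\|\theta-c_n\|_{\hat\Sigma}\le(1+\varepsilon)r_n\}\Big)\to1 .$$

**Theorem 5.1.** *Regions that are valid at level $1-\beta$ for all median-zero noises and match least squares exist if and only if $d\to\infty$ and $d/n\to0$. In that case $\hat\Theta$ achieves this with $c_n=\hat\theta_{\rm LS}$, using $o(n)$ labels for calibration and no knowledge of $\sigma$.*

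In this regime the factor $\sqrt{\pi/2}$ paid by sign-based regions disappears. The signs are only asked to estimate one number, the size of the error, and a vanishing share of the data suffices for that.

### 5.2 Fewer Labels than Dimensions

Return to the setting of Section 3.2. CCR computes the split conformal interval of level $1-\alpha$ around $\hat\theta^\top x$ from absolute residuals. Its region $\Theta_k$ consists of the $\theta$ for which $\theta^\top X_j'$ lies in that interval for at least $k$ indices $j$.

**Theorem 5.2.** *Fix $\varepsilon,\gamma,\beta\in(0,1)$. There are $\alpha,n_0,C,c>0$ such that the following holds, with radii evaluated in the Gaussian model.*

*(i) If $n\ge n_0$ and $N\ge Cd$, then CCR with $k=\lceil(1-3\alpha)N\rceil$ is valid at level $1-\beta$. Its radius is at most $(1+\varepsilon)\sqrt{\rho^2+\sigma^2}$ with probability at least $1-\gamma$.*

*(ii) If $n\le cd$, every valid region has radius at least $(1-\varepsilon)\sqrt{\rho^2+\sigma^2}$ with probability at least $(1-\beta)/2-\gamma$.*

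Together with Theorems 3.2 and 3.3, this gives the following picture in the Gaussian model.

| Regime | Smallest valid radius | Attained by |
|---|---|---|
| $1\ll n\ll d\ll N$ | $(1+o(1))\sqrt{\rho^2+\sigma^2}$ | CCR |
| $d\ll n$ and $\rho\lesssim\sigma\delta_{n,d}$ | of order $\sigma\delta_{n,d}$ | $\hat\Theta$ |
| $\sigma\delta_{n,d}\ll\rho\ll\sigma$ | $(1+o(1))\rho$ | $\hat\Theta$ |

**Conclusion.** Under a median condition, the noise cannot be separated from the error of a predictor until there are about as many labels as features. Once $1\ll d\ll n$, it can be separated completely at the parametric scale, both for outputs and for parameters.

## A Limitations

**Model.** The predictor is arbitrary, but the noise-free output must be linear in the features.

**Computation.** The region $\hat\Theta$ is star-shaped about $\hat\theta$, and membership is easy to test. We do not give polynomial-time algorithms for its radius or for $\hat q$.

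**Constants.** Coverage holds at every sample size, but the constants are not optimized, and the one in $\kappa$ is very large. Theorem 2.2(ii) describes what is statistically possible rather than a tuned method. When $d\asymp n$, we determine the optimal radius only up to constants.

## B Proofs

We write $P_n$ for the empirical mean over the calibration points and $P$ for its expectation. We use two standard facts.

**(F1)** Let $\phi(\cdot,O)$ be $L$-Lipschitz with $\phi(0,O)=0$, where $O$ denotes an observation, and suppose it vanishes identically outside an event $E$. By symmetrization and contraction [20, Lemma 6.3 and Theorem 4.12],
$$\mathbb E\sup_{\|u\|\le1}|(P_n-P)\phi(u^\top X,O)|\le4L\sqrt{\mathbb E[\|X\|^2\mathbf 1_E]/n}.$$

**(F2)** If $\|u^\top X\|_{\psi_2}\le K\|u\|$ for all $u$ and $n\ge d$, then $\mathbb E\|(P_n-P)XX^\top\|_{\rm op}\le C_K\sqrt{d/n}$ [21, Sections 4.6–4.7].

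### B.1 Coverage of the weighted vote (Proposition 3.1)

Condition on $\mathcal D_0$. Put $v=\theta_\star-\hat\theta$ and $t=v^\top X$, so that $R=t+\xi$. Let
$$m=\|\mathbb E[\operatorname{sign}(R)Z]\|,\qquad F=\|\mathbb EZZ^\top\|_F .$$
Both are finite because $Z$ is bounded. For $\pi\in(0,1)$ let $g=\sqrt{F/(n\pi)}$.

Let $\varsigma=1$ if $t\xi\ge0$ and $\varsigma=-1$ otherwise. For $t>0$ we have $\operatorname{sign}(R)-\varsigma=2w(v)+\mathbf 1\{R=0\}$, and the case $t<0$ is symmetric. Hence
$$t\operatorname{sign}(R)\ge|t|\,(\varsigma+2w(v)).$$
Assumption 1.1 gives $\mathbb E[\varsigma|X]\ge-2\eta$. Therefore $\mathbb EV(v)\le\mathbb E[\ell\,t\operatorname{sign}(R)]\le m\|v\|_M$. Also $\operatorname{Var}V(v)\le4\mathbb E[\ell t^2]/n\le4F\|v\|_M^2/n$. By Chebyshev's inequality, with probability at least $1-\pi$,
$$V(v)\le(m+2g)\|v\|_M.\tag{2}$$

Next, $\mathbb EU=m^2$, and the variance formula for $U$-statistics gives $\operatorname{Var}U\le4Fm^2/n+4F^2/n^2$. So with probability at least $1-\pi$ we have $|U-m^2|\le2gm+2g^2$. This yields $(m-g)^2\le U+3g^2$ and $U\le(m+2g)^2$, hence
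$$|\sqrt{U_+}-m|\le3g.\tag{3}$$

Finally,
$$\mathbb E\|(P_n-P)ZZ^\top\|_F^2\le\mathbb E\|Z\|^4/n\le d,\tag{4}$$
so $F\le\hat F$ with probability at least $1-\beta/3$. Taking $\pi=\beta/3$ in (2) and (3) gives $V(v)\le\hat k\|v\|_M$ with probability at least $1-\beta$. ∎

### B.2 Radius of the weighted vote (Theorem 3.2)

Change coordinates and units so that $M=I_d$ and $\sigma=1$. The extreme eigenvalues $\lambda\le\Lambda$ of $J$ lie in $[2/K^2,2K^2]$, and $\mathrm{cond}=\Lambda/\lambda\le K^4$. Below, $C'$ denotes constants depending only on $(K,\beta,\gamma)$. We keep the notation of B.1.

*Step 1: the threshold.* We have
$$\mathbb E[\operatorname{sign}(R)|X]=\big(2\mathbb P(\xi>0|X)-1\big)+2\int_{-t}^0p(y|X)\,dy .$$
This differs from $2p(0|X)t$ by at most $2\eta+Kt^2$. Since $0\preceq2\mathbb E[\ell\,p(0|X)XX^\top]\preceq J$, the moment assumption gives $m\le\Lambda\rho+C'(\rho^2+\eta)$. Also $F\le K\sqrt d$. By (3) and (4), with probability at least $1-\gamma/2$,
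$$\hat k\le\Lambda\rho+C'\big(\rho^2+\eta+d^{1/4}/\sqrt n\big).\tag{5}$$

*Step 2: the vote.* Fix $r>0$ with $r\ge\rho$, and $L\ge2$. For $y>0$ define
$$\phi(z,y)=\mathbf 1\{y\le L\}\,\big(\min\{z,\,L(z-y)\}\big)_+ .$$
Extend it by $\phi(z,y)=\phi(-z,-y)$ for $y<0$ and $\phi(z,0)=0$. This function has three properties:

- it is $L$-Lipschitz in $z$;
- it is at most $|z|$, and vanishes unless $y$ is strictly between $0$ and $z$;
- it equals $|z|$ if $|z|\le L$ and $y$ is strictly between $0$ and $(1-1/L)z$.

Each $w_i$ is nondecreasing along rays. So for $\|v\|\ge r$ and $u=v/\|v\|$,
$$V(v)/\|v\|\ge2P_n\big[\ell\,\phi(u^\top X,R/r)\big]-2\eta P_n|u^\top X|.\tag{6}$$

Write $z=u^\top X$. The conditional density of $R$ at $y$ is at least $p(0|X)-K(|y|+|t|)$. By the third property,
$$2P[\ell\phi]\ge2r(1-1/L)\,\mathbb E\Big[\ell\,\mathbf 1\{|z|\le L\}\,z^2\big(p(0|X)-Kr|z|-K|t|\big)\Big].$$
Markov's inequality gives $\mathbb P(\ell=0)\le K\sqrt{d/n}$, so $\mathbb E[(1-\ell)z^2]\le C'(d/n)^{1/4}$. Also $\mathbb E[z^2\mathbf 1\{|z|>L\}]\le C'/L^2$ and $\mathbb E[z^2(r|z|+|t|)]\le C'r$. Thus
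$$2P[\ell\phi]\ge r\big[\lambda-C'(1/L+(d/n)^{1/4}+r)\big].$$

The function $\phi(\cdot,R/r)$ vanishes unless $|R|\le Lr$, an event of conditional probability at most $2KLr$. This localization is what produces $d/n$ instead of $\sqrt{d/n}$. By (F1),
$$\mathbb E\sup_{\|u\|=1}|(P_n-P)[\ell\phi]|\le C'L^{3/2}\sqrt{rd/n}\le C'(r/L+L^4d/n).$$
(F1) also gives $\mathbb E\sup_{\|u\|=1}P_n|u^\top X|\le C'$.

Combine these bounds with Markov's inequality, (5) and (6). With probability at least $1-\gamma$, every $v$ with $\|v\|\ge r$ satisfies
$$\frac{V(v)}{\|v\|}-\hat k\ \ge\ r\big[\lambda-C_1(1/L+(d/n)^{1/4}+r)\big]-\Lambda\rho-C_1L^4(\delta_{n,d}+\eta),\tag{7}$$
where $C_1=C_1(K,\beta,\gamma)$.

*Step 3: the constants.* Let $\varepsilon'=\varepsilon/(2K^4+2)$, and choose $L$ with $C_1/L\le\varepsilon'/K^2$. Put
$$C=2K^2C_1L^4,\qquad r=(\mathrm{cond}+\varepsilon)\rho+C(\delta_{n,d}+\eta).$$
Choose $c$ small enough that $C_1((d/n)^{1/4}+r)\le\varepsilon'/K^2$. The bracket in (7) is then at least $(1-\varepsilon')\lambda$. Since $(1-\varepsilon')(\mathrm{cond}+\varepsilon)\ge\mathrm{cond}$ and $(1-\varepsilon')\lambda C>C_1L^4$, the right side of (7) is positive. Hence $\operatorname{rad}(\hat\Theta)\le r$. ∎

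### B.3 Two lemmas on regular laws

In this subsection the law and $(n,d)$ are as in Theorem 2.2(ii), normalized so that $\Sigma=I_d$ and $\sigma=1$. Let $\operatorname{sgn}y=1$ for $y\ge0$ and $-1$ otherwise.

**Lemma B.1.** *For fixed $C_0>0$ and $r=C_0\sqrt{d/n}$,*
$$\sup_{\|v\|\le r}\big\|P_n\big[(\operatorname{sgn}(\xi-v^\top X)-\operatorname{sgn}\xi)X\big]+Jv\big\|=o_P(r).$$

*Proof.* The expectation of the bracket is $-Jv+O(r^2)$, so it suffices to bound the centred process.

Given the data, the bracket equals $-2\operatorname{sgn}(\xi_i)X_i$ on the set of indices where the sign changes, and vanishes elsewhere. This set is contained in $\{i:|\xi_i|\le|v^\top X_i|\}$. By Sauer's lemma it takes at most $(en/d)^d$ values as $v$ varies. Symmetrize, use a $\frac12$-net of the sphere of size $5^d$, and apply the sub-Gaussian maximal inequality. The expected supremum of the centred process is then at most
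$$C\sqrt{\mathbb E[H]\,\frac dn\log\frac{en}d},\qquad H=\sup_{\|u\|,\|u'\|\le1}P_n\big[(u^\top X)^2\mathbf 1\{|\xi|\le r|u'^\top X|\}\big].$$

Splitting according to which of $|u^\top X|$ and $|u'^\top X|$ is larger gives $H\le2\sup_uP_n[z^2\mathbf 1\{|\xi|\le r|z|\}]$, where $z=u^\top X$. For $B\ge1$,
$$z^2\mathbf 1\{|\xi|\le r|z|\}\le2B^2\mathbf 1\{|\xi|\le2rB\}+2\big(z^2-\min\{z^2,B^2\}\big).$$
The two terms have means $O(rB^3)$ and $O(B^{-2})$. By (F1) and (F2), the expected uniform deviation of the second is $O(B\sqrt{d/n})$. Taking $B=r^{-1/5}$ gives $\mathbb EH=O(r^{2/5})$. The claim follows because $r^{2/5}\log(en/d)\to0$. ∎

**Lemma B.2.** *Let $\mathcal D_0$ contain two independent labelled batches of size $n$. From the first, compute the least absolute deviation estimator $\hat\theta$ and the sample second moment matrix $M$. From the second, compute*
$$\hat J=\frac1{nh_0}\sum_i\mathbf 1\{|Y_i-\hat\theta^\top X_i|\le h_0\}X_iX_i^\top,\qquad \sqrt{d/n}\ll h_0/\sigma\ll1 .$$
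*Replace $M$ or $\hat J$ by $I_d$ if it is singular. Then (1) holds for $A=\hat J^{-1}$ and for $\Theta^0=\hat\Theta$ at level $1-\beta/2$.*

*Proof.* The empirical mean of $|\xi-v^\top X|-|\xi|$ is convex in $v$ and has expectation $\frac12v^\top Jv+O(\|v\|^3)$. By (F1), its uniform deviation on $\{\|v\|\le r\}$ has mean at most $4r\sqrt{d/n}$. For large $C_0$ it is therefore positive on the sphere of radius $C_0\sqrt{d/n}$, with probability close to one. Convexity gives $\|\hat\theta-\theta_\star\|=O_P(\sqrt{d/n})$. By (F2), $\|M-I_d\|_{\rm op}=o_P(1)$, so Theorem 3.2 gives the first half of (1).

Given $\hat\theta$, Assumption 2.1 yields $\|\mathbb E\hat J-J\|_{\rm op}=O(h_0+\|\hat\theta-\theta_\star\|)$. Applying (F2) to the vectors $\mathbf 1\{\cdot\}X_i$ gives $\|\hat J-\mathbb E\hat J\|_{\rm op}=O_P(\sqrt{d/n}/h_0)$. The eigenvalues of $J$ lie in $[2/K,2K]$, so the second half follows. ∎

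### B.4 The interval for noise-free outputs (Theorem 2.2)

**Part (i).** Condition on $\mathcal D_0$ and on all inputs, and assume $a\neq0$. Represent $\xi_i$ as its conditional quantile function evaluated at an independent uniform variable $U_i$, and set $s_i^\star=\operatorname{sgn}(U_i-\frac12)$. These are independent fair signs. They are compatible with $\theta_\star$ because zero is a conditional median.

Let $0\le\omega\le1/h$ and $B=e^{L^4}$. Since $\cos x\ge e^{-x^2}$ on $[-1,1]$, we have $c_j(\omega)\ge e^{-\omega^2\tau_j^2}\ge1/B$ for $j\in I$. By the definition of $c_j$, the variable $D(\omega;\theta_\star,s^\star)$ has mean zero.

Flipping the sign $s_i$ changes $D(\omega;\theta_\star,s)$ by
$$\frac1N\sum_jy_j\big(e^{2\mathrm i\omega a_{ji}s_i}-1\big)=\frac{2\mathrm i\omega s_i}N(a^\top y)_i+\mathrm{err}_i .$$
Here $y_j=\mathbf 1\{j\in I\}\,e^{\mathrm i\omega(e_j(\theta_\star)-(as)_j)}/c_j(\omega)$ satisfies $|y_j|\le B$. The remainder satisfies $|\mathrm{err}_i|\le2B\omega^2m_i$, where $m_i=N^{-1}\sum_ja_{ji}^2$.

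Put $\nu=\|a\|_{\rm op}/\sqrt N$. Then $\|a^\top y\|/N\le B\nu$. Also $m_i\le\nu^2$ and $\sum_im_i=\tau^2$, so $\sum_im_i^2\le\nu^2\tau^2$. The Efron–Stein inequality gives
$$\big(\mathbb E|D(\omega;\theta_\star,s^\star)|^2\big)^{1/2}\le B\omega\nu+B\omega^2\nu\tau\le B(1+L)\nu\omega .$$
Integrating, and using $\nu/\tau=\|a\|_{\rm op}/\|a\|_F$,
$$\mathbb E\big[S(\theta_\star,s^\star)\mid\mathcal D_0,\text{inputs}\big]\le\kappa.\tag{8}$$
Markov's inequality and a union bound give $\mathbb P(\theta_\star\in\Theta^1)\ge1-\beta$. On this event $\hat q\ge q_\alpha(\theta_\star)$. The oracle interval misses $\theta_\star^\top X$ with probability at most $\alpha$ by exchangeability, which proves (i).

**Part (ii).** Normalize so that $\Sigma=I_d$ and $\sigma=1$. Let $\hat\Sigma$ and $\hat\Sigma'$ be the sample second moment matrices of the $X_i$ and the $X_j'$.

*Step 1: the matrix $a$.* By (F2), $\|\hat\Sigma-I_d\|_{\rm op}=o_P(1)$ and $\|\hat\Sigma'\|_{\rm op}=O_P(1)$. By Chebyshev's inequality, $\operatorname{tr}\hat\Sigma'/d\to1$ in probability. By (1), with probability tending to one, the singular values of $A$ are bounded above and below in terms of $K$. Hence
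$$\tau^2=\operatorname{tr}(\hat\Sigma'A\hat\Sigma A^\top)/n\asymp_Kd/n$$
with probability tending to one. Also $\nu^2=O_P(1/n)$, so $\kappa=O_P(d^{-1/2})=o_P(1)$.

At most $N/L^2$ indices have $\tau_j>L\tau$. Moreover $\mathbb E[\sum_ia_{ji}^4\mid A]\le C\|A\|_{\rm op}^4d^2/n^3$, whereas $h^4\asymp d^2/n^2$. Therefore $|I|/N\ge1-L^{-2}-o_P(1)$.

*Step 2: $T$ is nearly constant.* The labels have conditional densities. So almost surely, for every $\theta$, the inputs $X_i$ with $Y_i=\theta^\top X_i$ are linearly independent. Every sign vector compatible with $\theta$ is thus the residual sign vector of parameters arbitrarily close to $\theta$. By Lemma B.1 and (1), uniformly over $\theta\in\Theta^0$ and compatible $s$,
$$T(\theta,s)-T(\theta_\star,s^\star)=(I_d-AJ)(\theta-\theta_\star)+o_P(\sqrt{d/n})=o_P(h).\tag{9}$$

*Step 3: characteristic functions.* Let $\Psi_\theta(\omega)=N^{-1}\sum_{j\in I}e^{\mathrm i\omega e_j(\theta)}$. By definition,
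$$\Psi_\theta(\omega)+D(\omega;\theta,s)=\frac1N\sum_{j\in I}\frac{\exp\{\mathrm i\omega(\hat f(X_j')-T(\theta,s)^\top X_j')\}}{c_j(\omega)} .$$
The right side is Lipschitz in $T$ with constant $B\omega\|\hat\Sigma'\|_{\rm op}^{1/2}$. By (8) and (9),
$$\sup_{\theta\in\Theta^1}\int_0^{1/h}\frac{|\Psi_\theta(\omega)-\Psi_{\theta_\star}(\omega)|}\omega\,d\omega\le\frac{2\kappa}\beta+S(\theta_\star,s^\star)+o_P(1)=o_P(1).\tag{10}$$

*Step 4: quantiles.* Let $W$ have density $(1-\cos x)/(\pi x^2)$. Its characteristic function is $(1-|\omega|)_+$, and $\mathbb P(|W|>\sqrt L)\le p_0:=4/(\pi\sqrt L)$. Fourier inversion gives
$$G_\theta(q):=\frac1N\sum_{j\in I}\mathbb P_W(|e_j(\theta)+hW|\le q)=\frac2\pi\int_0^{1/h}(1-h\omega)\frac{\sin q\omega}\omega\operatorname{Re}\Psi_\theta(\omega)\,d\omega .$$
By (10), $G_\theta(q)-G_{\theta_\star}(q)=o_P(1)$ uniformly in $q\ge0$ and $\theta\in\Theta^1$.

Let $H_\theta(q)=N^{-1}\#\{j\in I:|e_j(\theta)|\le q\}$. With the same uniformity,
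$$H_\theta(q+2h\sqrt L)\ge G_\theta(q+h\sqrt L)-p_0\ge H_{\theta_\star}(q)-2p_0-o_P(1).$$
At $q=q_{\alpha-\varepsilon}(\theta_\star)$, Step 1 shows that the right side is at least $1-\alpha+\varepsilon-L^{-2}-2p_0-o_P(1)$. For $L=16/\varepsilon^2$ we have $L^{-2}+2p_0<0.7\varepsilon$ and $2h\sqrt L=\varepsilon\tau/2$. Since $N\to\infty$, we conclude that $\hat q\le q_{\alpha-\varepsilon}(\theta_\star)+\varepsilon\tau/2$ with probability tending to one. ∎

### B.5 Hiding a shift of the median

Let $Q_0$ be the standard Gaussian law of $(X,\zeta)\in\mathbb R^d\times\mathbb R$. Given laws $Q_u$ indexed by the unit sphere, let $\bar Q$ be the average of $Q_u^{\otimes n}$ over a uniform $u$.

**Lemma B.3.** *In each case below, there are laws $Q_u$ under which $X\sim\mathcal N(0,I_d)$, $ru^\top X$ is a conditional median of $\zeta$, and the stated bound holds.*

*(a) If $r^2\le\frac12$ and $2nr^2\le\sqrt d$, then $\chi^2(\bar Q\|Q_0^{\otimes n})\le Cnr^2/\sqrt d$ for an absolute constant $C$.*

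*(b) For $r_0<1$ there is $C=C(r_0)$ such that, if $d\ge2$, $0<r\le r_0$ and $Cnr\le d$, then $\chi^2(\bar Q\|Q_0^{\otimes n})\le Cnr/d$. In this case $-ru^\top X$ is also a conditional median.*

*Proof.* Let $\mathcal L_u=dQ_u/dQ_0$. For independent uniform $u,u'$ put $\varrho=u^\top u'$. Then
$$1+\chi^2=\mathbb E_{u,u'}\big(\mathbb E_{Q_0}\mathcal L_u\mathcal L_{u'}\big)^n .$$

(a) Take $\zeta\mid X\sim\mathcal N(ru^\top X,1-r^2)$. Mehler's formula gives $\mathbb E_{Q_0}\mathcal L_u\mathcal L_{u'}=(1-r^2\varrho)^{-1}\le e^{2r^2|\varrho|}$. The bound follows because $\sqrt d\,\varrho$ is sub-Gaussian with an absolute constant.

(b) *Construction.* For $t\ge0$ let $F(t)=2\Phi(t)-1$ and $G(t)=F(rt)$, with densities $f$ and $g\le r$. Put $\lambda=g/(F-G)$. Let $S=|u^\top X|$, which has distribution function $F$. Given $X$, draw $T>S$ with
$$\mathbb P(T>t\mid X)=\exp\Big(-\int_S^t\lambda\Big),\qquad t\ge S,$$
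and set $\zeta=\pm rT$ with an independent fair sign. Since $|\zeta|>r|u^\top X|$, both $\pm ru^\top X$ are conditional medians.

The functions $t\mapsto\mathbb P(S\le t<T)$ and $F-G$ both solve $y'=f-\lambda y$ and tend to zero at the origin. The absolute value of their difference is nonincreasing, so they coincide. Hence $T$ has density $\lambda(F-G)=g$, and $\zeta$ is standard Gaussian. The likelihood ratio is $\mathcal L_u=\mathcal L(|u^\top X|,|\zeta|/r)$, where
$$\mathcal L(s,t)=\mathbf 1\{s<t\}\,\frac{\exp(-\int_s^t\lambda)}{F(t)-G(t)} .$$

*The kernel.* Let $(Z,Z')$ be standard Gaussians with correlation $\varrho$, and set
$$k_t(\varrho)=\mathbb E[\mathcal L(|Z|,t)\mathcal L(|Z'|,t)]-1,\qquad k(\varrho)=\int_0^\infty k_t(\varrho)g(t)\,dt=\mathbb E_{Q_0}\mathcal L_u\mathcal L_{u'}-1 .$$
For each $t>0$, the function $z\mapsto\mathcal L(|z|,t)$ is bounded, even, and has mean one. By its Hermite expansion, $k_t$ and $k$ are power series in $\varrho^2$ with nonnegative coefficients and no constant term. Constants below depend only on $r_0$.

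For $t\le1$ we have $F(t)-G(t)\ge t/C$. Also
$$\mathbb P(|Z|<t,|Z'|<t)\le\min\{t,\ t^2/\sqrt{1-\varrho^2}\}.$$
Therefore
$$\int_0^1k_t(\varrho)g(t)\,dt\le Cr\int_0^1\min\Big\{\frac1t,\frac1{\sqrt{1-\varrho^2}}\Big\}dt\le Cr\Big(1+\log\frac1{1-\varrho^2}\Big).$$

For $t>1$, the inequality $\lambda\ge g/(1-G)$ gives
$$\mathcal L(s,t)\le\frac{c(t)}{1-G(s)},\qquad c(t)=\Big(1-\frac{1-F(t)}{1-G(t)}\Big)^{-1}.$$
Since $e^{t^2/2}(1-\Phi(t))$ is decreasing, $c(t)-1\le Ce^{-(1-r_0^2)t^2/2}$. Using $k_t(\varrho)\le k_t(1)$,
$$\int_1^\infty k_t(\varrho)g(t)\,dt\le\mathbb E_{Q_u}\big[\mathbf 1\{T>1\}(\mathcal L(S,T)-1)\big]\le r\int_1^\infty(c(t)-1)\,dt+C\,\mathbb E\frac{G(S)}{1-G(S)}\le Cr .$$
The last step uses $G(s)\le rs$ and $1/(1-G(s))\le C(1+s)e^{r_0^2s^2/2}$.

For $|\varrho|\le\frac12$, the power series gives $k(\varrho)\le4\varrho^2k(\frac12)\le Cr\varrho^2$. Altogether, for some $C_2$ and all $|\varrho|<1$,
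$$k(\varrho)\le C_2\,r\log\frac1{1-\varrho^2}.$$

*Averaging over directions.* Let $x=(d-1)/2$ and $\vartheta=C_2nr/x$. With $C=8C_2$, the hypothesis gives $\vartheta\le\frac12$. Since $\varrho^2\sim\mathrm{Beta}(\frac12,x)$,
$$1+\chi^2\le\mathbb E(1-\varrho^2)^{-\vartheta x}=\frac{\mathrm B(\frac12,(1-\vartheta)x)}{\mathrm B(\frac12,x)}\le\frac1{1-\vartheta}.$$
The last inequality follows by rescaling $y$ in $\mathrm B(\frac12,x)=\int_0^\infty e^{-xy}(1-e^{-y})^{-1/2}dy$. Thus $\chi^2\le2\vartheta\le Cnr/d$. ∎

The lower bound does not depend on the median being non-unique. Mixing the conditional law of $\zeta$ with $\mathcal N(ru^\top X,1)$ at weight $\epsilon$ makes the median unique, and moves $\bar Q$ by at most $n\epsilon$ in total variation.

### B.6 Lower bounds and optimality of CCR (Theorems 3.3 and 5.2)

*Proof of Theorem 3.3.* Use Lemma B.3(a) if $d^{1/4}/\sqrt n\ge d/n$, and (b) otherwise. For small $c$, the total variation distance between $\bar Q$ and $Q_0^{\otimes n}$ is at most $\gamma$. Unlabelled and test inputs have the same law in both cases and do not increase it.

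Put $Y=\theta_\star^\top X+\sigma\zeta$. Under $Q_0$ this is the Gaussian model. Under $Q_u$, Assumption 1.1 holds with parameter $\theta_\star+\sigma ru$, so a valid region contains this point with probability at least $1-\beta$.

With probability at least $\frac12$ over $u$ we have $u^\top(\theta_\star-\hat\theta)\ge0$. The point is then at distance at least $\sqrt{\rho^2+\sigma^2r^2}$ from $\hat\theta$. Transferring the resulting event about the radius to $Q_0$ proves the first bound.

Likewise, under $Q_0$ the region contains a point at distance $\sigma r$ from $\theta_\star$ with probability at least $1-\beta-\gamma$. It contains $\theta_\star$ with probability at least $1-\beta$. This proves the second bound.

For (ii), note that $\mathbb P(|u^\top X|<\gamma)\le\gamma$. So the interval contains a point at distance at least $\gamma\sigma r$ from $\theta_\star^\top X$ with probability at least $1-\alpha-\gamma$ under $\bar Q$, and at least $1-\alpha-2\gamma$ under $Q_0$. Under $Q_0$ it also contains $\theta_\star^\top X$ with probability at least $1-\alpha$. ∎

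*Proof of Theorem 5.2.* Part (ii) is the first argument above, using Lemma B.3(b) with $r=r_0=1-\varepsilon$.

For (i), let $z_\alpha=\Phi^{-1}(1-\alpha)$, and fix $\alpha<\frac14$ small enough that $z_{\alpha/2}/z_{2\alpha}\le1+\varepsilon/3$.

For large $n$, uniformly over all laws, the conditional miscoverage of split conformal prediction is at most $1.25\alpha$ with probability at least $1-\beta/2$ [22]. If the noise-free output lies outside an interval, so does $Y$ with conditional probability at least $\frac12$, as observed in [1]. The noise-free miscoverage is then at most $2.5\alpha$. Hoeffding's inequality gives validity for large $N$.

In the Gaussian model the residuals are $\mathcal N(0,\rho^2+\sigma^2)$. For large $n$, the conformal half-width $q$ is therefore at most $(1+\varepsilon/3)z_{\alpha/2}\sqrt{\rho^2+\sigma^2}$ with probability at least $1-\gamma/2$.

Slabs have VC dimension $O(d)$. So for $N\ge Cd$, with probability at least $1-\gamma/2$, every $\hat\theta+v\in\Theta_k$ satisfies $\mathbb P_X(|v^\top X|\le q)\ge1-4\alpha$. This means $\|v\|\le q/z_{2\alpha}$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

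### B.7 Matching least squares (Theorem 5.1)

**Sufficiency.** Let $x=d^{-1/2}+(d/n)^{1/2}\to0$, and reserve $m=\lceil n\sqrt x\rceil=o(n)$ labels for calibration. Then
$$\delta_{m,d}\le(x^{1/4}+x^{1/2})\sqrt{d/n}=o\big(\sqrt{d/n}\big).$$
From the other $n-m$ points compute a least-squares estimator $\hat\theta$ and the sample second moment matrix $M$, replaced by $I_d$ if singular. Validity is Proposition 3.1.

In the Gaussian model, $J\propto I_d$, and $M$ and $\hat\Sigma$ tend to $I_d$ in operator norm. Also $(n-m)\rho^2\sim\chi_d^2$. Theorem 3.2 gives $\operatorname{rad}(\hat\Theta)\le(1+o_P(1))\sqrt{d/n}$. Finally, $r_n\sim\sqrt{d/n}$ and
$$\mathbb E\|\hat\theta-\hat\theta_{\rm LS}\|^2=\frac d{n-m-d-1}-\frac d{n-d-1}=o(d/n).$$
The procedure is equivariant, so the conclusion is uniform in $\theta_\star$.

**Necessity.** Suppose valid matching regions exist although the dimension condition fails. Pass to a subsequence along which either $d/n\ge\gamma_0>0$ or $d$ is constant.

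Draw $\theta_0\sim\mathcal N(0,s_n^2I_d)$ and let $Y=\theta_0^\top X+\zeta$. Put
$$W=(n\hat\Sigma)^{1/2}(\theta_0-\hat\theta_{\rm LS}),\qquad B=(n\hat\Sigma)^{1/2}(c_n-\hat\theta_{\rm LS}),$$
so that $n\|\theta_0-c_n\|_{\hat\Sigma}^2=\|W-B\|^2$.

Under $Q_0$, the vector $W$ is standard Gaussian and independent of $\theta_0$, the inputs and the least-squares residuals. Given $W$ and the inputs, the law of $\hat\theta_{\rm LS}$ is a translate of the prior. Its total variation distance from the prior vanishes as $s_n\to\infty$. We may therefore choose $s_n$ so that, up to $o(1)$ in total variation, $W$ is independent of the data and hence of $B$.

*Case $d/n\ge\gamma_0$.* Fix $\varepsilon>0$. By Anderson's inequality, with probability tending to one under $Q_0$,
$$\|\theta_0-c_n\|_{\hat\Sigma}^2\ge(1-\varepsilon)\,d/n\quad\text{and}\quad\Theta_n\subset\{\|\theta-c_n\|_{\hat\Sigma}\le(1+\varepsilon)r_n\}.$$
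Take $\gamma<1-2\beta$. Apply Lemma B.3(b) with a fixed $r=r(\gamma,\gamma_0)>0$ for which the total variation distance is at most $\gamma$.

Under $\bar Q$ the event above has probability at least $1-\gamma-o(1)$. Both $\theta_0\pm ru$ lie in $\Theta_n$ with probability at least $1-2\beta$, and $\|u\|_{\hat\Sigma}\to1$ in probability. These events intersect for large $n$, and the parallelogram law gives
$$(1+\varepsilon)^2r_n^2\ge(1-\varepsilon)\,d/n+r^2/2 .$$
Since $r_n^2\sim d/n\le1$, this is false for small $\varepsilon$.

*Case $d$ constant.* Let $P(y)=\mathbb P(\|\mathcal N(y,I_d)\|\le\sqrt n\,r_n)$, which does not depend on $n$. It is strictly decreasing in $\|y\|$, and $P(0)=1-\beta$. Validity and matching give $\liminf\mathbb EP(B)\ge1-\beta$. Hence $B\to0$ in probability under $Q_0$.

Let $\varphi$ be the standard Gaussian density. Choose a bounded odd function $\psi$ with $\int_0^\infty\psi\varphi=0$ and $\mu=\int y\psi(y)\varphi(y)\,dy\ne0$. For large $n$, give $\zeta$ the conditional density
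$$\varphi(y)\big(1+n^{-1/2}\operatorname{sign}(x_1)\psi(y)\big).$$
This noise has median zero, and its $n$-sample law has bounded $\chi^2$ divergence from $Q_0^{\otimes n}$. So under this law too, $B\to0$ and the matching inclusion holds with probability tending to one.

By the central limit theorem, $W$ now converges in law to $\mathcal N(-\mu\sqrt{2/\pi}\,e_1,I_d)$. The coverage of $\theta_0$ is therefore asymptotically at most $P(\mu\sqrt{2/\pi}\,e_1)<1-\beta$, contradicting validity. ∎
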